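# Blind Directed Graph Topology Inference from a Single Diffusion Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a *directed* network from the outputs of a graph filter when only one diffusion process is observed, and both the filter and the input covariance are unknown. Existing methods for general filters on digraphs rely on several processes with known input covariances. We prove that sparse random digraphs need no such side information. Consider a weighted Erdős–Rényi digraph with $N$ nodes and expected degree $d$ between a constant times $\log N$ and $N^{1/3-\epsilon}$. Take any stable filter whose first two taps are nonzero, and any well-conditioned input covariance chosen independently of the graph. Then a polynomial-time algorithm recovers every edge and its direction from $O(d^3\log N)$ output signals, with high probability. The algorithm rests on a commutation relation from which the filter coefficients cancel. The relation is skew-symmetric in the unknown graph, so it can be solved by linear programming. Two converse results complete the picture. Order $d^3\log N$ samples are necessary even if the filter is known and the input is white. For $d\ge N^{1/3}$, blind recovery is impossible even from the exact output covariance.

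## I. Introduction

Graph signal processing often explains correlations among nodal measurements by a diffusion over a latent network. Topology inference inverts this model, and on a digraph it must also decide which way each edge points. The excitations that drive the diffusion are seldom observed. Initial opinions, investor orders and travel demands have correlations of their own, which can be as strong as those created by the network. One would like to know whether the two sources of correlation can be separated using the outputs alone.

### A. Recovering a Digraph from Its Outputs

Let $S\in\mathbb R^{N\times N}$ be the graph-shift operator of a digraph, with $S_{ij}\neq0$ if and only if $j\to i$ is an edge. A zero-mean input $x$ with covariance $\Sigma$ produces the output

$$y=Hx,\qquad H=h(S)=\sum_{l\ge0}h_lS^l,\qquad C:=\mathbb E[yy^\top]=H\Sigma H^\top. \tag{1}$$

Shafipour, Buciulea, Segarra, Marques and Mateos [1] infer $S$ from several such processes whose input covariances are known. We consider the *blind* problem, with one process and with neither $h$ nor $\Sigma$ given.

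A parameter count suggests that this is hopeless, since every invertible filter reproduces $C$ for a suitable input covariance. The input could even contain a decoy network: $\Sigma=h(S_0)h(S_0)^\top$, with $S_0$ an independent copy of $S$. We show that independence between the graph and the input resolves the ambiguity. The true network acts *last*, so correlations present in the input are passed along true edges in a recognizable way.

### B. Paper Outline and Contributions

Section II states the model. Section III builds a matrix $B$ from the sample covariance and shows that, on the relevant entries,

$$Z^\top\psi(B)-\psi(B)Z^\top\approx\omega\,(B-S). \tag{2}$$

Here $Z$ is the sign pattern of $S$, the function $\psi$ clips large entries, and $\omega>0$ is the mean weighted degree. The commutator therefore measures the part of each correlation that is *not* due to an edge, whatever the filter.

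Section IV turns (2) into a linear program and proves exact recovery from $O(d^3\log N)$ samples (Theorem 1). For $d$ of order $\log N$, this is $O(\log^4N)$ signals. Section V shows that the sample size and the degree exponent $1/3$ are both optimal (Theorem 2). Section VI discusses limitations. The longer proofs are in the Appendix.

### C. Relation to Prior Work

For undirected graphs and white inputs, $S$ and $C$ share their eigenvectors [2], [3]. Colored inputs are treated in [4] using side information on the excitation. The closest work is [1], which introduces a joint estimator for the directed case. It proves that $H$ is identifiable from four known, suitably diverse input covariances, and that its nonconvex algorithms reach stationary points. It gives no recovery guarantee for $S$ and no sample bound.

Other digraph methods fix the filter $(I-S)^{-1}$ of a structural equation model (SEM). They use changing input statistics [5], [6] or a known input covariance [7]. In causal discovery, Gaussian acyclic models are identifiable under equal error variances [8]. Correlated errors have been handled through non-Gaussianity [9], a limited number of latent factors [10], [11], or sparse confounding [12]. We know of no earlier exact-recovery theorem for (1) with an unknown filter and an unstructured, unknown input covariance.

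Several ideas used here have precedents. Independence between a linear mechanism and its input covariance underlies the trace method [13], which orients the relation between two observed vectors. Randomness of a sparse mixing matrix is exploited in [14], for white sources. Orienting edges by contrasting chains with colliders is classical [15]. Our whitening step computes a sparse approximate inverse in the spirit of [16]. The objective of our linear program is the standard gap function of a monotone variational inequality [17].

**Notational conventions.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $|X|$ for the entrywise absolute value. The largest absolute row or column sum is $\|X\|_{\rm s}$; this norm is submultiplicative and dominates $\|X\|$. For matrices, $X=O(\delta)$ is an *entrywise* bound. It is preserved under multiplication, on either side, by a matrix with $\|\cdot\|_{\rm s}=O(1)$. The *children* of $i$ form the support of column $i$ of $S$, and its *parents* form the support of row $i$. We identify the edge $j\to i$ with the entry $(i,j)$. Finally, $\Pi=I-\mathbf 1\mathbf 1^\top/N$ and $\operatorname{sgn}(0)=0$.

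## II. Preliminaries and Problem Statement

### A. Graph, Filter, and Input Models

Fix a constant $\kappa\ge4$, which may be arbitrarily large.

**(A1)** $S_{ii}=0$, and $S_{ij}=A_{ij}W_{ij}/d$ for $i\ne j$, with all variables independent. The $A_{ij}$ are Bernoulli$(d/N)$. The $W_{ij}$ have a common law with $1/\kappa\le|W_{ij}|\le\kappa$. We set $A_{ii}=0$ and $\omega:=\mathbb E|W_{ij}|$.

**(A2)** $h_0=h_1=1$ and $\sum_l|h_l|(\omega+1/\kappa)^l\le\kappa$.

**(A3)** The input is independent of $S$, has zero mean, and satisfies $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. For every unit vector $p$, the sub-Gaussian norm of $p^\top x$ is at most $\kappa$.

Assumption (A1) allows constant, nonnegative or signed weights, and the graph has directed cycles. The normalization in (A2) removes two scale ambiguities, by absorbing $h_0$ into $x$ and $h_1/h_0$ into $S$. The summability condition expresses stability, since $\|S\|_{\rm s}\approx\omega$. For suitable $\kappa$ it holds for every fixed polynomial, for the heat kernel $e^S$, and for the SEM filter when $\omega<1$. No sparsity or low-rank structure is imposed on $\Sigma$, and $x$ may be Gaussian.

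### B. Problem Statement

Given $d$, $\kappa$ and the outputs $y^{(1)},\dots,y^{(P)}$ of $P$ independent inputs, the goal is to find the support of $S$ and estimate its weights. The filter, the weight law and $\Sigma$ are unknown.

The algorithm has an accuracy parameter $\eta>0$. We first choose $\eta$ small, and then a constant $K$ large in terms of $\kappa$ and $\eta$. We work in the regime

$$N\ge K,\qquad K\log N\le d\le N^{1/3-1/\kappa},\qquad P\ge Kd^3\log N. \tag{3}$$

Constants in $O(\cdot)$ depend only on $\kappa$. Those in $O_\eta(\cdot)$ may also depend on $\eta$, but not on $K$. We use two scales just below the edge weights,

$$\tau:=d^{-1-1/\kappa},\qquad b:=d^{-1-1/(2\kappa)}.$$

For large $K$, each quantity $O_\eta(\tau)$ below is at most $b$, and each quantity $O_\eta(b)$ is at most $\eta/d$. Moreover, (3) gives

$$d/N\le\tau^2N^{-2/\kappa},\qquad d^3/N\le N^{-3/\kappa},\qquad N^{-1/2}\le d^{-3/2}\le\tau. \tag{4}$$

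## III. A Commutation Relation for the Output Covariance

### A. Partial Whitening

If $j\to i$ and the inputs at $j$ and $j'$ are strongly correlated, then $j'$ resembles a parent of $i$. A sparse approximate inverse of the covariance suppresses this effect.

Let $\operatorname{soft}(t)=\operatorname{sgn}(t)\max\{|t|-\eta,0\}$ act entrywise. For a matrix $X$, iterate

$$\Theta_0=0,\qquad\Theta_{t+1}=\Theta_t+\kappa^{-1}\operatorname{soft}(I-X\Theta_t) \tag{5}$$

for $t_*=\lceil\kappa^2/\eta^2\rceil$ steps. Let $\Phi(X)$ be the last iterate, with its columns rescaled so that $X\Phi(X)$ has unit diagonal.

**Lemma 1.** *Let $\eta\le1/4$, $\Theta=\Phi(\Sigma)$ and $R=\Sigma\Theta-I$. The columns of $\Theta$ have norm at most $4\kappa$, and $|R_{ij}|\le4\eta$ for all $i,j$.*

*There are also sets $\mathcal N_j$ of size $O_\eta(1)$, determined by $\Sigma$, $\kappa$ and $\eta$, such that $i\in\mathcal N_j$ if and only if $j\in\mathcal N_i$, with the following property. If $\max_{i,j}|X_{ij}-\Sigma_{ij}|\le\delta\le\delta_0(\kappa,\eta)$, then column $j$ of $\Phi(X)$ is supported on $\mathcal N_j$, and $\Phi(X)=\Theta+O_\eta(\delta)$.*

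*Proof.* See Appendix A. ∎

From the data we form

$$\hat C=\frac1P\sum_{p=1}^Py^{(p)}y^{(p)\top},\qquad\hat\Theta=\Phi(\hat C),\qquad B=\Pi\hat C\hat\Theta\Pi. \tag{6}$$

The *candidate edges* are

$$\mathcal T=\Big\{(i,j):\ i\ne j,\ \ \hat\Theta_{ij}=0,\ \ \frac1{2\kappa d}\le|B_{ij}|\le\frac{2\kappa}d\Big\}. \tag{7}$$

Most true edges will be candidates. Reversed edges and input correlations can also be candidates, and they may far outnumber the true edges.

### B. Two-Hop Relations

To test whether $j\to i$, we examine the children of $i$ and the parents of $j$. A single two-hop covariance has size $d^{-2}$, which is below the sampling noise. We therefore control errors only after summing over neighbors.

Consider a family $(\epsilon_k)$ indexed by the children of a node, or by its parents, and let $s_k$ be the corresponding entries of $S$. Call the family *negligible* if, after discarding $O_\eta(1)$ indices,

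$$\max_k|\epsilon_k|=O_\eta(\tau)\qquad\text{and}\qquad\sum_k\operatorname{sgn}(s_k)\epsilon_k=O(\eta/d).$$

Discarding $O_\eta(1)$ more indices preserves both bounds. Hence a linear combination of $O(1)$ negligible families, with $O(1)$ coefficients, is negligible. When degrees are $O(d)$, so is any family with entries $O(\eta/d^2)$.

Let $D$ be the diagonal part of $S\Sigma S^\top$, and put

$$F:=(h_2-1)(S+D\hat\Theta).$$

**Proposition 1.** *Assume (A1)–(A3) and (3). With probability at least $1-1/N$, the following statements hold for all $i,j$.*

*(a) All in- and out-degrees are at most $2d$. All absolute row and column sums of $S$ are within $\eta$ of $\omega$. Moreover, $\|C\|=O(1)$ and*

$$\hat C=C+O(d^{-3/2}),\qquad SCS^\top=D+O(\tau),\qquad D=O(1/d),\qquad\hat\Theta=O(1).$$

*Finally, $B_{ii}=1+O_\eta(\tau)$, and $|B_{ij}|\le5\eta$ if $i\ne j$.*

*(b) The family $B_{kj}-S_{ki}(B_{ij}+F_{ij})$, indexed by the children $k$ of $i$, is negligible.*

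*(c) If $i\ne j$, the family $B_{iu}-h_2S_{ij}S_{ju}$, indexed by the parents $u$ of $j$, is negligible.*

*(d) At each node, all but $O_\eta(1)$ of the incident edges $e$ satisfy $\hat\Theta_e=0$ and $B_e=S_e+O(\eta/d)$.*

*Proof.* See Appendices B and C. ∎

We call the edges in (d) *clear*, and the other true edges *masked*. For small $\eta$, each clear edge $e$ is a candidate and has $\operatorname{sgn}B_e=\operatorname{sgn}S_e$. A *partial signing* is a matrix with entries in $[-1,1]$ that equals $\operatorname{sgn}S$ on the clear edges and vanishes outside the support of $S$. Let $\psi$ be the entrywise projection onto $[-b,b]$.

**Proposition 2.** *On the event of Proposition 1, every partial signing $Z$ satisfies, for all $i\ne j$,*

$$[\psi(B)Z^\top]_{ij}=\omega h_2S_{ij}+O(\eta/d), \tag{8}$$

$$\sum_kZ_{ki}\,\psi(B_{kj}-B_{ki}B_{ij})=\omega F_{ij}+O(\eta/d). \tag{9}$$

*For $(i,j)\in\mathcal T$, it also satisfies*

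$$[Z^\top\psi(B)-\psi(B)Z^\top]_{ij}=\omega(B_{ij}-S_{ij})+O(\eta/d). \tag{10}$$

*Proof.* Let $(s_k)$ be the nonzero entries in a row or column of $S$, and let $(z_k)$ be the corresponding entries of $Z$. If $m=O(1/d)$ and $(\epsilon_k)$ is negligible, then

$$\sum_kz_k\,\psi(s_km+\epsilon_k)=\omega m+O(\eta/d). \tag{11}$$

Indeed, outside $O_\eta(1)$ indices we have $z_k=\operatorname{sgn}s_k$, and the argument of $\psi$ is $O_\eta(\tau)$, so it is not clipped. These terms sum to $(\omega+O(\eta))m+O(\eta/d)$. The other terms contribute $O_\eta(b)$.

Now (8) follows from (11) and part (c). For (9), apply part (b) to $(i,j)$ and to $(i,i)$. Up to a negligible family,

$$B_{kj}-B_{ki}B_{ij}=S_{ki}F_{ij}+S_{ki}B_{ij}(1-B_{ii}-F_{ii}).$$

By part (a), $F=O(1/d)$ and the last term is $O(\eta/d^2)$. Thus (11) applies with $m=F_{ij}$.

For a candidate, $B_{ij}=O(1/d)$ and $F_{ij}=(h_2-1)S_{ij}$. Part (b) and (11) give

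$$[Z^\top\psi(B)]_{ij}=\omega\big(B_{ij}+(h_2-1)S_{ij}\big)+O(\eta/d).$$

Subtracting (8) cancels $h_2$ and proves (10). ∎

## IV. Blind Digraph Topology Inference

Relation (10) separates clear edges from false candidates, but evaluating it requires knowing the graph. Skew-symmetry removes this circularity.

### A. Linear Programming Formulation

For $z\in\mathbb R^{\mathcal T}$, let $Z(z)$ have entries $z_e\operatorname{sgn}B_e$ on $\mathcal T$ and zeros elsewhere. Define the linear map

$$(Lz)_e=\operatorname{sgn}(B_e)\big[Z(z)^\top\psi(B)-\psi(B)Z(z)^\top\big]_e,\qquad e\in\mathcal T.$$

With $Z=Z(z)$, cyclicity of the trace gives

$$\langle z,Lz\rangle=\operatorname{tr}\big(Z^\top Z^\top\psi(B)\big)-\operatorname{tr}\big(Z^\top\psi(B)Z^\top\big)=0.$$

So $L$ is skew-symmetric for every data set. With $\gamma=1/(4\kappa^2d)$, we solve

$$\hat z\in\operatorname*{argmin}_{z\in[0,1]^{\mathcal T}}\ G(z):=\sum_{e\in\mathcal T}\max\{\gamma-(Lz)_e,0\}-\gamma\sum_{e\in\mathcal T}z_e. \tag{12}$$

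One slack variable per candidate makes this a linear program.

**Lemma 2.** *Let $\mathcal T_1,\mathcal T_0\subseteq\mathcal T$ be disjoint. Let $\mathcal Z$ be the face of the cube on which $z=1$ on $\mathcal T_1$ and $z=0$ on $\mathcal T_0$. Suppose that every $z\in\mathcal Z$ satisfies $Lz<\gamma$ on $\mathcal T_1$ and $Lz>\gamma$ on $\mathcal T_0$. Then every minimizer of (12) lies in $\mathcal Z$.*

*Proof.* Since $\langle z,Lz\rangle=0$,

$$G(z)=\max_{z'\in[0,1]^{\mathcal T}}\langle Lz-\gamma\mathbf1,\,z-z'\rangle\ge0.$$

By Brouwer's theorem, some $z^*\in\mathcal Z$ equals the projection of $z^*-(Lz^*-\gamma\mathbf1)$ onto $\mathcal Z$. For any $z$ in the cube, each term of

$$\sum_e\big((Lz^*)_e-\gamma\big)(z_e-z^*_e) \tag{13}$$

is nonnegative. On the free coordinates this is the fixed-point property, and on $\mathcal T_1\cup\mathcal T_0$ it is the hypothesis. The sum is positive if $z\notin\mathcal Z$.

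It follows that $G(z^*)=0$. A minimizer $\hat z$ therefore satisfies

$$0=G(\hat z)\ge\langle L\hat z-\gamma\mathbf1,\hat z-z^*\rangle=\langle Lz^*-\gamma\mathbf1,\hat z-z^*\rangle,$$

where the last step uses skew-symmetry. The right side is (13), so $\hat z\in\mathcal Z$. ∎

The lemma places no condition on the entries of $L$ that couple two elements of $\mathcal T_0$. This is why arbitrary structure among the false candidates, including a decoy network, does no harm.

### B. Restoring Masked Edges

An input correlation between adjacent nodes can cancel or overwhelm the edge joining them, and (12) need not find such an edge. Once most edges at every node are known, however, (8) and (9) apply to *all* pairs. They determine $S$ through the identity

$$S=h_2S-F+(h_2-1)D\hat\Theta. \tag{14}$$

Algorithm 1 estimates each term on the right. Its output is arbitrary if a division by zero occurs.

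> **Algorithm 1: Blind digraph topology identification**
>
> **Input:** $y^{(1)},\dots,y^{(P)}$, $d$, $\kappa$, $\eta$.
>
> 1. Form $\hat C$, $\hat\Theta$, $B$ and $\mathcal T$ using (5)–(7).
> 2. Solve (12) and set $Z=Z(\hat z)$.
> 3. Set $\tilde S_{ij}=|Z_{ij}|B_{ij}$ and $\hat\omega=N^{-1}\sum_{i,j}|\tilde S_{ij}|$. Let $\hat D$ be the diagonal part of $\tilde S\hat C\tilde S^\top$.
> 4. Set $V=\hat\omega^{-1}\psi(B)Z^\top$ and $U_{ij}=\hat\omega^{-1}\sum_kZ_{ki}\psi(B_{kj}-B_{ki}B_{ij})$.
> 5. Set $\hat h_2=(N\hat\omega)^{-1}\sum_{i,j}Z_{ij}V_{ij}$.
> 6. Form $V-U+(\hat h_2-1)\hat D\hat\Theta$. Zero its diagonal and all entries of magnitude below $1/(2\kappa d)$.
> 7. **Return** the resulting matrix $\hat S$.

**Complexity.** The algorithm uses $O_\eta(1)$ matrix products, $O(N^2P+N^3)$ further operations, and one linear program with at most $2N^2$ variables. It needs no initialization.

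### C. Exact Recovery Guarantee

**Theorem 1.** *For every $\kappa\ge4$ and $\varepsilon>0$, there exist $\eta$ and $K$ with the following property. Under (A1)–(A3) and (3), with probability at least $1-1/N$, Algorithm 1 returns a matrix $\hat S$ satisfying*

$$\operatorname{supp}\hat S=\operatorname{supp}S\qquad\text{and}\qquad\max_{i,j}|\hat S_{ij}-S_{ij}|\le\varepsilon/d.$$

*Proof.* Work on the event of Proposition 1. Let $\mathcal T_1$ be the clear edges, and let $\mathcal T_0$ be the candidates that are not edges. For each $z$ in the face $\mathcal Z$, the matrix $Z(z)$ is a partial signing. By (10),

$$(Lz)_e=O(\eta/d)\ \text{ on }\mathcal T_1,\qquad(Lz)_e=\omega|B_e|+O(\eta/d)\ge2\gamma-O(\eta/d)\ \text{ on }\mathcal T_0.$$

For small $\eta$, Lemma 2 shows that the matrix $Z$ of step 2 is a partial signing.

Consequently, $\tilde S-S$ is $O(\eta/d)$ on clear edges, $O(1/d)$ on masked edges, and zero elsewhere. Each of its rows has absolute sum $O(\eta)$ and Euclidean norm $O(\eta d^{-1/2})$. The rows of $S$ have Euclidean norm $O(d^{-1/2})$. Proposition 1(a) now gives $\hat\omega=\omega+O(\eta)$ and

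$$\hat D_{ii}=(\tilde SC\tilde S^\top)_{ii}+O(d^{-3/2})=(SCS^\top)_{ii}+O(\eta/d)=D_{ii}+O(\eta/d).$$

Off the diagonal, (8) and (9) give $V=h_2S+O(\eta/d)$ and $U=F+O(\eta/d)$. The first of these implies $\hat h_2=h_2+O(\eta)$.

By (14), the matrix formed in step 6 equals $S+O(\eta/d)$ off the diagonal. Choose $\eta$ so that this error is below $\min\{\varepsilon,1/(2\kappa)\}/d$. Nonzero entries of $S$ have magnitude at least $1/(\kappa d)$, so thresholding recovers the support. ∎

The probability in Theorem 1 is over the graph and the samples, for *each* admissible filter and input law. This order of quantifiers reconciles the theorem with the parameter count of Section I: an input covariance that hides the graph has to be tailored to that graph.

The choice $h(z)=1/(1-z)$ is of independent interest. The random network in the SEM $y=Sy+x$ can be recovered from observational Gaussian data, despite feedback and hidden confounding of arbitrary well-conditioned covariance. Confounding between adjacent nodes is allowed.

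**Remark 1 (Inhomogeneous graphs).** Suppose that the entries of $S$ are independent but not identically distributed, with edge probabilities at most $\kappa d/N$ and the weight bounds of (A1). Suppose also that all expected absolute row and column sums equal some $\omega\ge1/\kappa$. Then Theorem 1 holds for $d\le N^{1/4-1/\kappa}$, which covers balanced directed block models. Apart from constants, the only change is in the proof of Lemma 3(c), where the mean is bounded directly by $O_\eta(d/(\tau\sqrt N))\le1$.

## V. Fundamental Limits

**Theorem 2.** *Assume (A1) and (A2), and suppose that $|h(z)|\ge1/\kappa$ for all complex $z$ with $|z|\le\omega+1/\kappa$. There is a constant $K'=K'(\kappa)$ such that the following statements hold for $K'\log N\le d\le N/2$. They apply even to estimators that know $h$, $d$ and the weight law.*

*(i) If the input is standard Gaussian, any estimator based on $P$ outputs recovers $\operatorname{supp}S$ with probability at most*

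$$\frac{K'(1+P/d^3)}{\log N}.$$

*(ii) For any estimator that is given the exact covariance $C$, there is a fixed $\Sigma$ with $\frac12I\preceq\Sigma\preceq2I$ for which it recovers $\operatorname{supp}S$ with probability at most*

$$\frac{K'(1+N/d^3)}{\log N}.$$

*Proof.* See Appendix D. ∎

The extra hypothesis holds for the heat kernel and for stable SEMs. Together, Theorems 1 and 2(i) show that the minimax sample complexity is $\Theta(d^3\log N)$ for the degrees in (3). In particular, the blind problem requires only a constant factor more samples than the problem with white input and a known filter.

For Gaussian inputs, $C$ determines the law of the data. Part (ii) thus rules out blind recovery for $N^{1/3}\le d\le N/2$, whatever the sample size and computing time. Since $\kappa$ is arbitrary in Theorem 1, the critical exponent is exactly $1/3$.

## VI. Conclusions, Limitations, and Future Work

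A sparse random digraph can be recovered exactly from one diffusion process, with no knowledge of the filter or the input covariance. A linear program followed by one correction step attains the optimal order of samples. It works up to the degree exponent at which the problem becomes impossible.

The guarantees are asymptotic, with large constants, and we report no numerical experiments. They require a random graph independent of the input, nearly equal weighted degrees, and a stable filter with nonzero first two taps. Some condition on the taps is necessary: $h(z)=1$ reveals nothing, while $h(z)=z$ with white Gaussian input cannot distinguish column permutations of $S$. Strongly heterogeneous degrees, constant degrees, and the window $d=N^{1/3-o(1)}$ remain open.

## Appendix

### A. Proof of Lemma 1

Let $\theta_t$ be column $j$ of the iterate (5) with $X=\Sigma$. Put $r_t=e_j-\Sigma\theta_t$ and $g_t=\operatorname{soft}(r_t)$. The function $f(\theta)=\frac12\theta^\top\Sigma\theta-e_j^\top\theta$ satisfies $f(0)=0$ and $f\ge-\kappa/2$. Since $\langle r_t,g_t\rangle=\|g_t\|^2+\eta\|g_t\|_1$,

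$$f(\theta_{t+1})\le f(\theta_t)-\frac1{2\kappa}\|g_t\|^2-\frac\eta\kappa\|g_t\|_1.$$

Hence $\sum_t\|g_t\|^2\le\kappa^2$ and $\|\theta_t\|_1\le\kappa/(2\eta)$. Also, $f(\theta_t)\le0$ gives $\|\theta_t\|\le2\kappa$.

The function $\frac12\|\operatorname{soft}(r)\|^2$ has the 1-Lipschitz gradient $\operatorname{soft}(r)$. Since $r_{t+1}=r_t-\Sigma g_t/\kappa$,

$$\tfrac12\|g_{t+1}\|^2\le\tfrac12\|g_t\|^2-\kappa^{-1}g_t^\top\Sigma g_t+\tfrac12\kappa^{-2}\|\Sigma g_t\|^2\le\tfrac12\|g_t\|^2.$$

Thus $\|g_{t_*}\|\le\eta$, and $\|r_{t_*}\|_\infty\le2\eta$. The normalizing entry $(\Sigma\theta_{t_*})_j$ lies in $[1/2,3/2]$. This proves the bounds on $\Theta$ and $R$.

Join $u$ and $w$ whenever $|\Sigma_{uw}|\ge\eta^2/(2\kappa)$. The rows of $\Sigma$ have norm at most $\kappa$, so this graph has maximum degree $O_\eta(1)$. Let $\mathcal N_j$ be its ball of radius $t_*$ around $j$.

Let $\tilde\theta_t$ be the iterate for $X$, with $\delta\le\eta^2/(2\kappa)$ sufficiently small. We show by induction that $\tilde\theta_t$ is supported within distance $t$ of $j$, and that $\|\tilde\theta_t-\theta_t\|_1=O_\eta(\delta)$. If this holds at step $t$, then $\|\tilde\theta_t\|_1\le\kappa/\eta$. At distance greater than $t+1$, the residual has magnitude at most $(\eta^2/\kappa)(\kappa/\eta)=\eta$, so it is thresholded to zero. On the remaining $O_\eta(1)$ coordinates, it differs from $r_t$ by $O_\eta(\delta)$. This completes the induction. The final rescaling preserves both conclusions. ∎

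### B. Auxiliary Estimates and Proof of Proposition 1(a)

Here "with high probability" (w.h.p.) means with failure probability $O(N^{-5})$. Appendices B and C intersect $O(N^2)$ such events, so the total failure probability is below $1/N$.

Bennett's inequality [18] implies that independent centered variables $Y_k$, with $|Y_k|\le2$ and total variance at most $v$, satisfy

$$\Pr\Big(\Big|\sum_kY_k\Big|\ge t\Big)\le2\Big(\frac{ev}{2t}\Big)^{t/2}.$$

Hence, for independent $X_k$ with $|X_k|\le1$,

$$\sum_k\mathbb EX_k^2\le N^{-1/\kappa}\ \text{ and }\ \Big|\sum_k\mathbb EX_k\Big|\le1\quad\Longrightarrow\quad\sum_kX_k=O(1)\ \text{ w.h.p.} \tag{15}$$

In particular, (15) applies to $[0,1]$-valued variables with total mean at most $N^{-1/\kappa}$.

**Lemma 3.** *Let $s$ be a fixed row or column of $S$, with support $\mathcal I$. Let $g$ be independent of $s$, with $\|g\|=O_\eta(1)$. Each of the following holds w.h.p.*

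*(a) For a given $\delta\ge d\tau$, we have $\sum_{k\in\mathcal I}\min\{|g_k|,\delta\}=O(\delta)$. In particular, $s^\top g=O(\delta/d)$ if $\|g\|_\infty\le\delta$.*

*(b) Every family on $\mathcal I$ with $|\epsilon_k|\le|g_k|/d$ is negligible.*

*(c) If $\mathbf1^\top g=0$, then $(g_k)_{k\in\mathcal I}$ is negligible.*

*Proof.* Condition on $g$. After division by $\delta$, the sum in (a) has mean at most

$$\frac{d\|g\|_1}{N\delta}\le\frac{\|g\|}{\tau\sqrt N}\le N^{-1/\kappa},$$

by (4). So (15) applies, and the resulting constant does not depend on $\eta$.

For (b), take $\delta=d\tau$ in (a) and discard the $O(1)$ indices with $|g_k|>\delta$. The remaining $\epsilon_k$ have absolute sum $O(\tau)$.

For (c), let $v=d\|g\|^2/(N\tau^2)$, so that $v\le N^{-1/\kappa}$. The number of $k\in\mathcal I$ with $|g_k|>\tau$ has mean at most $v$. It is therefore $O(1)$, and we discard these indices. Put

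$$X_k=\tau^{-1}\operatorname{sgn}(s_k)\,g_k\,1\{|g_k|\le\tau\}.$$

Then $\sum_k\mathbb EX_k^2\le v$. The mean of $\operatorname{sgn}s_k$ is the same at all off-diagonal positions and has magnitude at most $d/N$. Since $g$ sums to zero, and its entries exceeding $\tau$ in magnitude have absolute sum at most $\|g\|^2/\tau$,

$$\Big|\sum_k\mathbb EX_k\Big|\le\frac dN\Big(1+\frac{\|g\|^2}{\tau^2}\Big)\le1.$$

By (15), the signed sum of the retained entries is $O(\tau)$. ∎

In applications, the norm bound on $g$ holds only w.h.p. We then replace $g$ by zero when the bound fails, which preserves independence.

**Degrees and short paths.** Let $\eta\le1/(2\kappa)$. Since $d\ge K\log N$, Bernstein's inequality gives the claims on degrees and absolute sums in Proposition 1(a). Thus $\|S\|_{\rm s}\le\rho:=\omega+1/(2\kappa)$.

Each of the following three counts is $O(1)$ w.h.p., by (4) and (15).

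- The entry $(A^2)_{ki}$ is a sum of independent indicators, with mean at most $d^2/N$.
- The entry $(A^3)_{ki}$ counts edges from children of $i$ to parents of $k$. These edges lie outside column $i$ and row $k$. Given that column and row, the mean is at most $4d^3/N$.
- Given column $i$, the number of edges among the children of $i$ has mean at most $4d^3/N$.

Consequently,

$$|S|^l=O(\rho^ld^{-2})\ \text{ for }l\ge2,\qquad|S|^l=O(\rho^ld^{-3})\ \text{ for }l\ge3. \tag{16}$$

**First-order expansions.** Apply Lemma 3(a) to the columns of $\Sigma$ with $\delta=\kappa$, and to the columns of $R$ with $\delta=4\eta$. This gives

$$S\Sigma=O(1/d),\qquad SR=O(\eta/d). \tag{17}$$

In particular, $D=O(1/d)$. Next apply it to row $i$ with $\delta=d\tau$. Take for $g$ either $S\Sigma e_w$ with coordinate $i$ zeroed, or $\Sigma S^\top e_w$ with $w\ne i$. Both are independent of row $i$ and have entries $O(1/d)$. Hence

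$$S^2\Sigma=O(\tau),\qquad S\Sigma S^\top=D+O(\tau). \tag{18}$$

Define the shifted filters $H_a=\sum_lh_{l+a}S^l$, and put $c_a=\sum_l|h_{l+a}|\rho^l$. Then $\|H_a\|_{\rm s}\le c_a$, and (A2) gives $\sum_a\rho^ac_a=O(1)$. Since $\rho\ge1/\kappa$, also $\sum_a\rho^ac_{a+1}=O(1)$. In particular, $\|C\|=O(1)$.

Using $H_a=h_aI+H_{a+1}S$, $H=I+S+H_2S^2$ and (18), we obtain

$$H_aS\Sigma H^\top=h_a(S\Sigma+D)+O(\tau),\qquad a=1,2. \tag{19}$$

Likewise, $SH=S+H_1S^2$ and (18) give $SCS^\top=D+O(\tau)$. Since $H=I+H_1S$ and $H_1=I+H_2S$,

$$C=\Sigma+O(1/d),\qquad Q:=H_1\Sigma H^\top=C+(h_2-1)(S\Sigma+D)+O(\tau). \tag{20}$$

**Sampling noise.** Given $S$ and fixed vectors $p,q$, the product $(p^\top y)(q^\top y)$ has subexponential norm $O(\|p\|\|q\|)$. Bernstein's inequality [18] gives, w.h.p.,

$$p^\top(\hat C-C)q=O(K^{-1/2}d^{-3/2})\,\|p\|\|q\|. \tag{21}$$

Thus $\hat C=C+O(d^{-3/2})=\Sigma+O(1/d)$, and Lemma 1 applies to $\hat C$. It yields $\hat\Theta=O(1)$ and

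$$\|\Theta\|_{\rm s}+\|\hat\Theta\|_{\rm s}=O_\eta(1),\qquad\|\hat\Theta-\Theta\|_{\rm s}=O_\eta(1/d).$$

Together with (17), this shows that

$$S\Sigma\hat\Theta=S+O(\eta/d). \tag{22}$$

Finally, $\|\Pi\|_{\rm s}\le2$, and for every matrix $X$,

$$\Pi X\Pi=X+O(\|X\|/\sqrt N). \tag{23}$$

Therefore $B$, $C\hat\Theta$ and $\hat C\hat\Theta$ agree up to $O_\eta(\tau)$. The last matrix has unit diagonal, and $C\hat\Theta=I+R+O_\eta(1/d)$. This proves the bounds on $B$ and completes part (a). ∎

### C. Proof of Proposition 1(b)–(d)

Let $S^\circ$ be $S$ with one column or one row set to zero. Put

$$E=S-S^\circ,\qquad H^\circ=h(S^\circ),\qquad C^\circ=H^\circ\Sigma H^{\circ\top},\qquad\Delta=H-H^\circ.$$

Telescoping the powers of $S$ in either order gives

$$\Delta=\sum_{a\ge0}(S^\circ)^aEH_{a+1}=\sum_{a\ge0}H_{a+1}E(S^\circ)^a,\qquad C-C^\circ=\Delta\Sigma H^\top+H^\circ\Sigma\Delta^\top. \tag{24}$$

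*Step 1 (Reduction).* Since $\|E\|=O(d^{-1/2})$, we have $\|C\hat\Theta-C^\circ\Theta\|=O_\eta(d^{-1/2})$. By (23) and (4), centering changes this difference by $O_\eta(\tau/d)$. Also $(\hat C-C)(\hat\Theta-\Theta)=O_\eta(d^{-5/2})$. Hence

$$B=(C-C^\circ)\hat\Theta+\Pi C^\circ\Theta\Pi+C^\circ(\hat\Theta-\Theta)+\Pi(\hat C-C)\Theta\Pi+O_\eta(\tau/d). \tag{25}$$

If column $i$ was removed, restrict any column of (25) to the children of $i$. If row $j$ was removed, restrict any row to the parents of $j$. In both cases, every term after the first is negligible:

- The rows and columns of $\Pi C^\circ\Theta\Pi$ have zero sum and norm $O_\eta(1)$, and are independent of $E$. Lemma 3(c) applies.
- Let $J_{wu}=1\{w\in\mathcal N_u\}$. The third term is dominated entrywise by $O_\eta(1/d)\,|C^\circ|J$. The rows and columns of $|C^\circ|J$ have norm $O_\eta(1)$ and are independent of $E$. Lemma 3(b) applies.
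- By (21), the fourth term has entries $O_\eta(d^{-3/2})$. The vector of neighbor signs has norm at most $\sqrt{2d}$, so (21) bounds the signed sum by $O_\eta(K^{-1/2}/d)\le\eta/d$.
- The remainder is entrywise at most $\eta/d^2$.

It remains to evaluate $(C-C^\circ)\hat\Theta$.

*Step 2 (Children).* Remove column $i$, so that $E=se_i^\top$ with $s=Se_i$. Discard the $O(1)$ children of $i$ that have another child of $i$ as a parent. For each remaining child $k$, the entry $((S^\circ)^as)_k$ vanishes when $a=1$. For $a\ge2$ it is $O(\rho^ad^{-3})$, by (16). The first expansion in (24) gives

$$(\Delta\Sigma H^\top\hat\Theta)_{kj}=S_{ki}(Q\hat\Theta)_{ij}+O_\eta(d^{-3})=S_{ki}(B_{ij}+F_{ij})+O(\eta/d^2).$$

The last equality uses (20), (22) and $B=C\hat\Theta+O_\eta(\tau)$.

The second expansion in (24) gives

$$(H^\circ\Sigma\Delta^\top\hat\Theta)_{kj}=\sum_{a\ge0}\big(H^\circ\Sigma(S^{\circ\top})^ae_i\big)_k\ (H_{a+1}s)^\top\hat\Theta e_j.$$

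The last factor is $O_\eta(c_{a+1}/d)$. So this family is dominated by $O_\eta(1/d)\,g_k$, where

$$g=\sum_{a\ge0}c_{a+1}\big|H^\circ\Sigma(S^{\circ\top})^ae_i\big|.$$

The vector $g$ is independent of $s$ and has norm $O(1)$. By Lemma 3(b), the family is negligible. This proves part (b), including the case $j=i$.

*Step 3 (Parents).* Remove row $j$, so that $E=e_je_j^\top S$. By (24), (16) and (17), for every node $w$,

$$e_w^\top\Delta\Sigma=e_j^\top\big(I_{wj}H_1+S_{wj}H_2\big)S\Sigma+O(d^{-3}). \tag{26}$$

Let $\mathcal J$ consist of $j$ and its children. The set $\bigcup_{w\in\mathcal J}\mathcal N_w$ has size $O_\eta(d)$ and is independent of row $j$. By (15), it contains $O(1)$ parents of $j$, which we discard.

For a remaining parent $u$, every $w\in\mathcal N_u$ lies outside $\mathcal J$. For such $w$, (26) gives $(H^\circ\Sigma\Delta^\top)_{iw}=O(d^{-3})$. Apply (26) to row $i$, and use (19) with $D_{jw}=0$. We obtain

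$$(C-C^\circ)_{iw}=\begin{cases}h_2S_{ij}(S\Sigma)_{jw}+O(\tau/d),&i\ne j,\\ (S\Sigma)_{jw}+O(\tau),&i=j.\end{cases}$$

Multiply by $\hat\Theta_{wu}$, sum over $w\in\mathcal N_u$, and use (22):

$$[(C-C^\circ)\hat\Theta]_{iu}=\begin{cases}h_2S_{ij}S_{ju}+O(\eta/d^2),&i\ne j,\\ S_{ju}+O(\eta/d),&i=j.\end{cases} \tag{27}$$

The first case proves part (c).

*Step 4 (Clear edges).* Part (b) with $j=i$ gives $B_{ki}=S_{ki}+O(\eta/d)$ for all but $O_\eta(1)$ children of $i$. The second case of (27), together with Step 1, gives $B_{ju}=S_{ju}+O(\eta/d)$ for all but $O_\eta(1)$ parents of $j$. Each row and column of $\hat\Theta$ has $O_\eta(1)$ nonzero entries. Part (d) follows. ∎

### D. Proof of Theorem 2

*Part (i).* Draw $S'$ according to (A1). Let $m$ be the number of its edges whose reverse is absent. Choose one of these edges uniformly and reverse it, keeping its weight, to obtain $S$. If $m=0$, put $S=S'$. Exchanging the entries $(i,j)$ and $(j,i)$ preserves both the law (A1) and the set of node pairs joined by exactly one edge. Therefore $S$ also has law (A1).

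Reveal $S'$ to the estimator. With probability $1-O(1/N)$, we have $m\ge N$, and $S'$ and all its single-edge reversals have degrees $O(d)$ and $\|\cdot\|_{\rm s}\le\rho$. Condition on such an $S'$. Recovering the support of $S$ requires identifying one of $m$ equally likely reversals.

Let $H'=h(S')$ and $C'=H'H'^\top$. The matrix $E=S-S'$ is *skew-symmetric*, with two nonzero entries of size $O(1/d)$. The rows and columns of $S$ and $S'$ have norm $O(d^{-1/2})$. So the product of $E$ with $S$, $S'$ or either transpose, on either side, has Frobenius norm $O(d^{-3/2})$.

Telescoping as in (24) gives

$$H-H'=E+ESH_2+\sum_{a\ge1}(S')^aEH_{a+1},$$

and hence $\|H-H'-E\|_F=O(d^{-3/2})$. Up to an error of the same Frobenius size,

$$C-C'=(H-H')H^\top+H'(H-H')^\top$$

equals $E+E^\top=0$. Thus $\|C-C'\|_F^2=O(d^{-3})$.

Von Neumann's inequality states that $\|f(X)\|\le\max_{|z|\le\rho}|f(z)|$ when $\|X\|\le\rho$ and $f$ is analytic near that disc. With $f=1/h$, it gives $\|C'^{-1}\|\le\kappa^2$. Let $\lambda_r$ be the eigenvalues of $C'^{-1/2}(C-C')C'^{-1/2}$. They have magnitude at most $1/2$, so

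$$\mathrm{KL}\big(\mathrm{Normal}(0,C)\,\|\,\mathrm{Normal}(0,C')\big)=\tfrac12\sum_r\big(\lambda_r-\log(1+\lambda_r)\big)=O(d^{-3}).$$

The mutual information between the reversed edge and the $P$ samples is therefore $O(P/d^3)$. Fano's inequality [19] bounds the conditional probability of success by $(O(P/d^3)+\log2)/\log m$. This proves (i).

*Part (ii).* Let $x^{(1)},\dots,x^{(16N)}$ be standard Gaussian vectors independent of $S$, and put

$$\Sigma=\frac1{16N}\sum_{p=1}^{16N}x^{(p)}x^{(p)\top}.$$

The singular values of a $16N\times N$ standard Gaussian matrix lie in $[3\sqrt N-t,\,5\sqrt N+t]$ with probability at least $1-2e^{-t^2/2}$ [20]. Hence $\frac12I\preceq\Sigma\preceq2I$ with probability at least $1/2$.

The exact output covariance $H\Sigma H^\top$ for this input equals the *sample* covariance of the $16N$ white-driven outputs $Hx^{(p)}$. Any estimator that uses it is therefore subject to part (i) with $P=16N$. Averaged over $\Sigma$, its probability of success is $O((1+N/d^3)/\log N)$. Some fixed $\Sigma$ with spectrum in $[1/2,2]$ has success probability at most twice this average. ∎
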